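# A SHORT PROOF OF GRADIENT CONSISTENCY FOR INTEGRAL-CONVOLUTION SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Hoheisel and Kanzow (2013) studied functions $g\circ G\circ H$, where $g$ and $H$ are continuously differentiable and $G$ applies a finite max-function to each coordinate. They showed that smoothing $G$ by integral-convolution is *gradient consistent* wherever the gradient of $g$ is nonnegative or the Jacobian of $H$ is onto. We give a short proof that uses no nonsmooth sum or chain rule, no coderivatives and no epi-convergence. One argument covers both hypotheses, whose only role is to make a system of linear equations solvable. The proof applies to all convex, globally Lipschitz coordinate functions and all densities with finite first absolute moment. An example shows that the hypotheses cannot simply be omitted, even for the plus function.

**Key Words:** Smoothing method, gradient consistency, Clarke subdifferential, integral-convolution

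**Mathematics Subject Classification:** 49J52, 90C26, 90C30

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)$$

with a locally Lipschitz objective $f$. A smoothing method computes nearly critical points of smooth approximations $s_f(\cdot,\mu)$ and lets $\mu$ tend to zero. The accumulation points are Clarke-stationary if all limits of gradients of the approximations are Clarke subgradients of $f$. This inclusion is the essential part of X. Chen's notion of *gradient consistency* [5].

Chen and Mangasarian [4] smoothed the plus function $(t)_+=\max\{t,0\}$ by convolution with a density, and [5] applied this to composite objectives. Burke, Hoheisel and Kanzow [3] passed to *finite max-functions*, the maxima of finitely many affine functions on $\mathbb R$. Their main result [3, Theorem 4.5] gives gradient consistency for $f=g\circ G\circ H$ under either a sign condition on $\nabla g$ or a rank condition on $H'$. (Numbered statements of [3] refer to its 2012 preprint.) The proof computes the Clarke subdifferential of $f$ from exact calculus rules, with a separate argument for each condition.

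We prove the full theorem without computing this subdifferential. Given a limit $v$ of smoothed gradients, we expand $f$ to first order as an affine function with gradient $v$ plus a weighted sum of nonnegative remainders. We then shift the base point of a difference quotient so that every remainder enters with the favorable sign. The resulting inequality is the definition of a Clarke subgradient.

Several results are close to [3]. Burke and Hoheisel [2] smooth convex composite functions by infimal convolution; their functions are subdifferentially regular, whereas $f$ need not be. Burke, Chen and Sun [1] study expectations of composite max integrands. The mollifier results in [7], [11, Theorem 9.67] and [8] convolve $f$ itself rather than $G$. For definable families, Schechtman [12] obtains gradient consistency on a dense open set, which need not contain a prescribed point. Closest to our sign argument is the *span qualification* of Tian and So [13], which characterizes the exact chain rule for two-layer ReLU networks; see also their transversality condition [14]. Corollary 4.3 borrows that condition. None of these results is used in our proofs.

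Section 2 recalls the Clarke subdifferential. Section 3 defines gradient consistency and proves its easier half. Section 4 contains the main theorem, and Section 5 compares the proof with the earlier one.

As for notation, vectors are columns, $\|\cdot\|$ is the Euclidean norm, $\mathbb R^m_+$ is the nonnegative orthant, and $\operatorname{conv}$ is the convex hull. The Jacobian $H'(x)$ has the rows $\nabla H_i(x)^T$. We write $t\downarrow0$ for convergence to zero through positive values.

## 2 Preliminaries

**Definition 2.1** (Clarke subdifferential). *For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ and $\bar x,d\in\mathbb R^n$, put*

$$f^\circ(\bar x;d):=\limsup_{x\to\bar x,\;t\downarrow0}\frac{f(x+td)-f(x)}{t}.$$

*The* Clarke subdifferential *of $f$ at $\bar x$ is the convex set*

$$\bar\partial f(\bar x):=\{v\in\mathbb R^n\mid v^Td\le f^\circ(\bar x;d)\ \ \forall d\in\mathbb R^n\}.$$

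This is the definition in [6, Section 2.1]. In [3], $\bar\partial f(\bar x)$ is defined as the convex hull of all limits of $\nabla f(x^k)$, where $x^k\to\bar x$ through points of differentiability. The two definitions agree [6, Theorem 2.5.1].

We also recall that the right derivative $p'_+$ of a convex function $p:\mathbb R\to\mathbb R$ is nondecreasing. Outside a countable set of *kinks*, $p'_+$ is continuous and $p$ is differentiable [10, Theorems 24.1 and 25.3]. For a finite max-function this is evident, since $p'_+$ is then a step function.

## 3 The smoothing setup

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. As in [3], a *smoothing function* for $f$ is a family of continuously differentiable functions $s_f(\cdot,\mu):\mathbb R^n\to\mathbb R$, $\mu>0$, such that

$$\lim_{x\to\bar x,\;\mu\downarrow0}s_f(x,\mu)=f(\bar x)\qquad\forall\bar x\in\mathbb R^n. \tag{1}$$

The limits of its gradients at $\bar x$ form the closed set

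$$\Gamma(\bar x):=\operatorname*{Lim\,sup}_{x\to\bar x,\;\mu\downarrow0}\nabla_xs_f(x,\mu)=\{v\mid \exists\, x^k\to\bar x,\ \mu_k\downarrow0:\ \nabla_xs_f(x^k,\mu_k)\to v\}.$$

*Gradient consistency* at $\bar x$ means that $\operatorname{conv}\Gamma(\bar x)=\bar\partial f(\bar x)$.

One inclusion needs no special structure. It is derived from epi-convergence in [3, Lemma 3.1]. We only need the case of bounded gradients, where a standard mean value argument suffices; for comparisons of this kind see also [7, 15].

**Lemma 3.1.** *Let $s_f$ be a smoothing function for a locally Lipschitz function $f$. If $\nabla_xs_f(x,\mu)$ is bounded for $x$ near $\bar x$ and small $\mu>0$, then $\bar\partial f(\bar x)\subset\operatorname{conv}\Gamma(\bar x)$.*

*Proof.* Fix $d\in\mathbb R^n$ and choose $z^k\to\bar x$ and $t_k\downarrow0$ with

$$q_k:=\frac{f(z^k+t_kd)-f(z^k)}{t_k}\to f^\circ(\bar x;d).$$

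By (1), there are $\mu_k\downarrow0$ such that $|s_f(\cdot,\mu_k)-f|\le t_k^2$ at the two points $z^k$ and $z^k+t_kd$. The mean value theorem gives $x^k$ between these points with

$$|\nabla_xs_f(x^k,\mu_k)^Td-q_k|\le 2t_k.$$

A subsequence of these gradients converges to some $v\in\Gamma(\bar x)$, and $v^Td=f^\circ(\bar x;d)$. Hence $\xi^Td\le v^Td$ for all $\xi\in\bar\partial f(\bar x)$. As $d$ was arbitrary, no such $\xi$ can be strictly separated from the compact convex set $\operatorname{conv}\Gamma(\bar x)$. $\square$

## 4 Gradient consistency for integral-convolutions

Call a measurable function $\rho:\mathbb R\to\mathbb R_+$ an *admissible density* if

$$\int_{\mathbb R}\rho(s)\,ds=1\qquad\text{and}\qquad\kappa:=\int_{\mathbb R}|s|\rho(s)\,ds<\infty.$$

In [3], the density is also symmetric and piecewise continuous, and the convolved function is a finite max-function, hence convex and globally Lipschitz. That setting is therefore included below.

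**Lemma 4.1.** *Let $p:\mathbb R\to\mathbb R$ be convex and globally Lipschitz with constant $L$, and let $\rho$ be an admissible density. Then*

$$s_p(t,\mu):=\int_{\mathbb R}p(t-\mu s)\rho(s)\,ds$$

*is a smoothing function for $p$. It is convex in $t$, and its $t$-derivative satisfies $|s_p'|\le L$.*

*Proof.* Since $|p(t-\mu s)-p(t)|\le L\mu|s|$, the integral exists and $|s_p(t,\mu)-p(t)|\le L\kappa\mu$. This gives (1). Averaging preserves convexity.

Fix $t$ and $\mu>0$. The difference quotients of $p$ are bounded by $L$, and $t-\mu s$ is a kink for at most countably many $s$. Dominated convergence therefore yields

$$s_p'(t,\mu)=\int_{\mathbb R}p'_+(t-\mu s)\rho(s)\,ds\in[-L,L]. \tag{2}$$

Since $p'_+$ is continuous at $t-\mu s$ for almost every $s$, dominated convergence also shows that (2) is continuous in $t$. $\square$

We can now prove the main theorem, which contains [3, Theorem 4.5].

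**Theorem 4.2.** *Let $H:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ be continuously differentiable. For $i=1,\dots,m$, let $p_i:\mathbb R\to\mathbb R$ be convex and globally Lipschitz, and form $s_{p_i}$ as in Lemma 4.1 with an admissible density, which may depend on $i$. Put*

$$G(y):=[p_i(y_i)]_{i=1}^m,\qquad G_\mu(y):=[s_{p_i}(y_i,\mu)]_{i=1}^m.$$

*Then $s_f(x,\mu):=g(G_\mu(H(x)))$ is a smoothing function for $f(x):=g(G(H(x)))$. At every $\bar x\in\mathbb R^n$ with*

$$\nabla g(G(H(\bar x)))\in\mathbb R^m_+\qquad\text{or}\qquad\operatorname{rank}H'(\bar x)=m, \tag{3}$$

*we have*

$$\Gamma(\bar x)\subset\bar\partial f(\bar x)\qquad\text{and}\qquad\operatorname{conv}\Gamma(\bar x)=\bar\partial f(\bar x). \tag{4}$$

*Proof.* The composition $f$ is locally Lipschitz. Lemma 4.1 and the smoothness of $g$ and $H$ show that $s_f$ is a smoothing function for $f$, with

$$\nabla_xs_f(x,\mu)=\sum_{i=1}^m\big[\nabla g(G_\mu(H(x)))\big]_i\;s_{p_i}'(H_i(x),\mu)\;\nabla H_i(x). \tag{5}$$

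Write $y:=H(\bar x)$, $c:=\nabla g(G(y))$ and $a_i:=\nabla H_i(\bar x)$. As $x\to\bar x$ and $\mu\downarrow0$, the outer factors in (5) tend to $c_i$ and $a_i$, and the middle factor stays bounded. Thus Lemma 3.1 applies. Since $\bar\partial f(\bar x)$ is convex, it remains to show that $v^Td\le f^\circ(\bar x;d)$ for all $v\in\Gamma(\bar x)$ and $d\in\mathbb R^n$.

*Step 1: Expand $f$.* Let $v=\lim_k\nabla_xs_f(x^k,\mu_k)$, where $x^k\to\bar x$ and $\mu_k\downarrow0$. Along a subsequence, each slope $\tau_i^k:=s_{p_i}'(H_i(x^k),\mu_k)$ converges to some $\tau_i$. Then $v=\sum_ic_i\tau_ia_i$ by (5). Convexity gives

$$s_{p_i}(H_i(x^k)+r,\mu_k)\ge s_{p_i}(H_i(x^k),\mu_k)+\tau_i^kr,$$

and in the limit

$$e_i(r):=p_i(y_i+r)-p_i(y_i)-\tau_ir\ \ge\ 0=e_i(0)\qquad\forall r\in\mathbb R. \tag{6}$$

Since $H_i$ is differentiable and $p_i$ is Lipschitz,

$$p_i(H_i(\bar x+h))-p_i(y_i)=\tau_i\,a_i^Th+e_i(a_i^Th)+o(\|h\|).$$

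These increments are $O(\|h\|)$, so the differentiability of $g$ yields

$$f(\bar x+h)=f(\bar x)+v^Th+\sum_{i=1}^mc_i\,e_i(a_i^Th)+o(\|h\|). \tag{7}$$

*Step 2: Shift the base point.* Given $d$, choose $w\in\mathbb R^n$ with

$$a_i^Tw=0\quad\text{if }c_i\ge0,\qquad\qquad a_i^Tw=-a_i^Td\quad\text{if }c_i<0. \tag{8}$$

This is possible by (3): either the right-hand side of this linear system is zero, or its matrix $H'(\bar x)$ is onto. For all $i$ and $t>0$, it follows from (6) that

$$c_i\big[e_i(t\,a_i^T(w+d))-e_i(t\,a_i^Tw)\big]\ge0, \tag{9}$$

because the second term in the bracket vanishes if $c_i\ge0$, and the first vanishes if $c_i<0$. Subtracting (7) at $h=tw$ from (7) at $h=t(w+d)$ therefore gives

$$f(\bar x+tw+td)-f(\bar x+tw)\ge t\,v^Td+o(t).$$

Divide by $t$ and let $t\downarrow0$. Since $\bar x+tw\to\bar x$, we obtain $f^\circ(\bar x;d)\ge v^Td$. $\square$

This completes the proof of the theorem of [3]. We add two observations on its hypothesis. First, (8) is needed only at the kinks. This weakens (3) to a span condition of the type introduced in [13]. We keep the notation $y$, $c$, $a_i$.

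**Corollary 4.3.** *In the setting of Theorem 4.2, let*

$$I_\pm:=\{i\mid \pm c_i>0\text{ and }p_i\text{ is not differentiable at }y_i\},\qquad V_\pm:=\operatorname{span}\{a_i\mid i\in I_\pm\}.$$

*Then (4) remains true if (3) is replaced by $V_+\cap V_-=\{0\}$.*

*Proof.* Condition (3) was used only in Step 2. Now $V_+^\perp+V_-^\perp=\mathbb R^n$, so there is $w\in V_+^\perp$ with $w+d\in V_-^\perp$. Hence (9) holds for $i\in I_+\cup I_-$. For any other $i$, either $c_i=0$ or $e_i$ is differentiable at its minimizer $0$. In both cases $c_ie_i(a_i^Th)=o(\|h\|)$, so this term can be dropped from (7). Step 2 then concludes as before. $\square$

Second, some hypothesis is necessary, whichever density is used.

**Example 4.4** (Failure of gradient consistency). Let $H(x):=(x,2x)^T$ for $x\in\mathbb R$, let $g(u):=2u_1-u_2$, and let $p_1=p_2=(\cdot)_+$. Then

$$f(x)=2(x)_+-(2x)_+=0,$$

so $\bar\partial f(0)=\{0\}$. Smooth both coordinates with the same admissible density, and let $F$ be its distribution function. By (2) and (5),

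$$\nabla_xs_f(\mu z,\mu)=2F(z)-2F(2z)\qquad\forall z\in\mathbb R,\ \mu>0.$$

All of these numbers thus belong to $\Gamma(0)$. If they all vanished, then $F(z)=\lim_kF(2^kz)$ would equal $1$ for $z>0$ and $0$ for $z<0$, contradicting the continuity of $F$. Hence $\Gamma(0)\not\subset\bar\partial f(0)$.

## 5 Final remarks

The proof differs from that of [3] in three places.

- The exact formula for $\bar\partial f(\bar x)$ is no longer needed. In [3, Lemma 4.3 and Theorem 4.5] it rests on the generalized Jacobian chain rule and coderivative scalarization. To these are added the regular sum and chain rules in the sign case, and a coderivative chain rule in the rank case. The expansion (7) and the linear system (8) replace all of them.
- The breakpoint representation, Leibniz-rule computation and case analysis of [3, Lemma 4.1] are replaced by (2) and the tangent inequality (6).
- The approximation of subgradients under epi-convergence [11, Corollary 8.47] is replaced by the mean value theorem and separation.

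One could also shorten [3] by quoting other exact chain rules for regular functions and surjective inner maps, such as those collected in [13, Fact 8]. That would keep the two cases apart and move the main step into the quoted rules.

The individual devices used here are classical. Passing to the limit in tangent inequalities is the usual argument for subgradients of convergent convex functions, cf. [10, Theorem 24.5], and that principle also underlies [2]. Difference quotients based at $\bar x+tw$ are those of the Michel–Penot derivative [9]. What we add is the observation that the choice (8) proves the theorem directly.

Finally, the preprint of [3] conjectures in its Section 5 that (3) can be omitted when every $p_i$ is the plus function, which is how it reports the assertion of [5, Theorem 1 (i)]. Example 4.4 shows that this conjecture is false.
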